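# Errors-in-variables regression under strong mixing without a rate

Claude

*Autonomous unpublished manuscript*

**Abstract** Wavelet estimators for errors-in-variables regression are known to be strongly consistent when the data are geometrically strong mixing. We ask whether a mixing rate is needed at all. When the measurement errors are independent of the latent sample, a rate for the errors alone, however slow, gives strong consistency at almost every point. This holds for every noise density that identifies the regression function. For normal, Laplace and many other noises such a rate is also necessary: without it no estimator is consistent, even if the latent sample is i.i.d. We also show that neither the independence assumption nor the exceptional null set can be removed.

**Keywords** Errors-in-variables · Strong mixing · Universal consistency · Ergodic averages · Wavelets

## 1 Introduction

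We observe $Z_i=(W_i,Y_i)\in\mathbb R^d\times[-1,1]$, $i=1,\dots,n$, and wish to estimate the function $m$ in the model

$$W_i=X_i+\delta_i,\qquad m(x)=E(Y_i\mid X_i=x).\tag{1}$$

The sequence $\{(X_i,Y_i,\delta_i),\ i\in\mathbb Z\}$ is strictly stationary, and $\delta_i$ is independent of $(X_i,Y_i)$. The density $f_X$ of $X_i$ is unknown. The density $f_\delta$ of $\delta_i$ is known, and we write $f_\delta^{ft}(t)=Ee^{\mathrm it\cdot\delta_0}$. No smoothness of $m$ or $f_X$ is assumed.

For independent data, see Fan and Truong (1993), Meister (2009) and Guo and Liu (2017). For a stationary sequence $\zeta$, dependence is measured by

$$\alpha_\zeta(k)=\sup\{|P(A\cap B)-P(A)P(B)|:\ A\in\sigma(\zeta_i,\,i\le0),\ B\in\sigma(\zeta_i,\,i\ge k)\},$$

and $\zeta$ is strong mixing if $\alpha_\zeta(k)\to0$. Masry (1993) treats errors-in-variables regression under decay conditions on mixing coefficients, and Kulik (2008) treats deconvolution for short and long memory sequences. Guo and Liu (2019) prove almost sure convergence of wavelet estimators at Lebesgue points when $\alpha_Z(k)$ decays geometrically. They require either that $f_\delta^{ft}$ has no zeros, or that the noise is Fourier-oscillating and $f_X$ is square integrable with compact support.

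That theorem asserts no speed of convergence, so it is natural to ask whether it needs a speed of mixing. Ergodicity is not enough, even without measurement error (Adams and Nobel 1998; Nobel 1999). The usual remedies in the error-free case are a known smoothness bound (Yakowitz et al. 1999; Morvai et al. 1999), tuning that depends on the process (Steinwart et al. 2009), or a mixing rate (recently, Lovas and Tukora 2026). We know of no published answer for model (1).

We call an estimator $\hat m_n$ *strongly consistent* if $\hat m_n(x)\to m(x)$ a.s. for almost every $x$ with $f_X(x)>0$. We call it *weakly consistent* if $L_{f_X}(\hat m_n,m)\to0$ in probability, where

$$L_f(m',m)=\int\min\{1,|m'(x)-m(x)|\}f(x)\,dx.$$

The first property implies the second, by dominated convergence.

The literal answer to the question is negative. If the geometric rate is simply deleted, then no estimator is weakly consistent, whatever the noise density. The obstruction, however, comes entirely from the measurement errors. Suppose that

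$$\{\delta_i\}\ \text{is independent of}\ \{(X_i,Y_i)\},\qquad\text{and}\qquad\alpha_Z(k)\to0.\tag{2}$$

Then a known bound on the order of $\alpha_\delta$ suffices for strong consistency, and for a large class of noises it is necessary even for weak consistency. In particular, with i.i.d. measurement errors, strong mixing of the observations is all that is needed. Condition (2) does not require the latent sample to be strong mixing.

**Example 1** Let $X_i=\sum_{r\ge0}2^{-r-1}\beta_{i-r}$ with i.i.d. fair bits $\beta_i$. Since $X_k$ determines $X_0$, this sequence is not strong mixing (Andrews 1984). Let $Y_i=m(X_i)+\varepsilon_i$ with $m$ Lipschitz and $|m|\le1/2$. Take the $\varepsilon_i$ uniform on $[-1/2,1/2]$ and the $\delta_i$ normal, independent of one another and of the bits. Resampling the bits with nonpositive index moves $X_i$ by at most $2^{-i}$. This changes the conditional law of $(Z_i)_{i\ge k}$ by $O(2^{-k})$ in total variation, so (2) holds.

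The following fact will be used several times.

**Lemma 1** *Let $\zeta$ be stationary, let $\{e_i\}$ be i.i.d. and independent of $\zeta$, and let $\zeta_i'=h(\zeta_i,e_i)$ with $h$ measurable. Then $\alpha_{\zeta'}(k)\le\alpha_\zeta(k)$.*

*Proof* A past event $A$ and a future event $B$ of $\zeta'$ are conditionally independent given $\zeta$. Their covariance is therefore that of $P(A\mid\zeta)$ and $P(B\mid\zeta)$. These are $[0,1]$-valued functions of the past and of the future of $\zeta$, respectively. Writing each as the integral of the indicators of its level sets gives the bound. □

Section 2 proves strong consistency. Section 3 shows that a rate for the errors is necessary. Section 4 shows that the independence in (2) and the exceptional null set are unavoidable.

## 2 Strong consistency

We work on the path space of $\{(X_i,Y_i,\delta_i)\}$ with shift $S$, and put $A_nF=n^{-1}\sum_{i=1}^nF\circ S^i$. The Euclidean norm is $|\cdot|$. The symbol $\lesssim$ hides constants that may depend on the process but not on $j$ or $n$. Our only condition on the noise density is

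$$\{t:\ f_\delta^{ft}(t)\ne0\}\ \text{is dense in}\ \mathbb R^d.\tag{3}$$

This cannot be weakened. Suppose that $f_\delta^{ft}$ vanishes on the ball $B(\omega,r)$. Take $f_X^{ft}$ supported in $B(0,r)$ and $Y_i\in\{-1,1\}$. Then $m=0$ and $m(x)=\cos(\omega\cdot x)$ give the same law of $Z_i$. Similar conditions are used for i.i.d. density deconvolution (Devroye 1989; Meister 2009).

We need three lemmas, of which the first two are standard.

**Lemma 2** *Assume (3). For each real $u\in C_0(\mathbb R^d)$ and $\eta>0$ there is a real $\psi\in C_0(\mathbb R^d)$ with $\sup_x|E\psi(x+\delta_0)-u(x)|\le\eta$.*

*Proof* If a finite signed measure $\rho$ annihilates all functions $x\mapsto E\psi(x+\delta_0)$, then $\rho*f_\delta=0$. The continuous function $\rho^{ft}$ then vanishes on a dense set, so $\rho=0$. The Hahn–Banach theorem gives the result. □

**Lemma 3** *If $F$ is a random vector with $|F|\le B$, then for $\ell\le N$ and $t>0$,*

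$$P\Big(\sup_{n\ge N}|A_nF|>t+2B\ell/N\Big)\le t^{-1}E|A_\ell F|.$$

*Proof* We have $|A_nF-A_nA_\ell F|\le2B\ell/n$. Apply the maximal ergodic inequality $P(\sup_nA_nG>t)\le EG/t$ to $G=|A_\ell F|$. □

Strong mixing gives no speed in the ergodic theorem. The next lemma supplies a substitute: by a time that does not depend on the process, averages are very close to *some* constant on a large and nearly invariant event. Let $D_j\ge1$ be integers and let $1\le B_1\le B_2\le\cdots$. Put

$$\gamma_j=4^{-j}/B_j,\qquad M_j=\lceil 11\cdot16^jD_jB_j^2\rceil,$$

and let $N_0,N_1,\dots$ be positive integers with

$$N_j\ge M_j^{2M_j^2}N_{j-1}\qquad(j\ge1).\tag{4}$$

**Lemma 4** *Let $Z$ be strong mixing, and let $v_j$ be an $\mathbb R^{D_j}$-valued function of $Z_0$ with $|v_j|\le B_j$. There are integers $\ell_j\in[N_{j-1},\gamma_jN_j]$, constants $c_j$ with $|c_j|\le B_j$, and events $H_1\subset H_2\subset\cdots$ with $P(H_j)\to1$, such that*

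$$P\big(1_{H_j}\circ S^i\ne1_{H_j}\ \text{for some}\ 1\le i\le\ell_j\big)\le2\gamma_j,\tag{5}$$

$$E\big[1_{H_j}|A_{\ell_j}v_j-c_j|\big]\le2\cdot4^{-j}.\tag{6}$$

*Proof* Fix $j$ and omit it from the notation where possible. Let $\sigma$ be the sum of the spectral measures of the coordinates of $v$ under $S$. It is a measure on $(-\pi,\pi]$ of mass at most $B^2$. Put $\theta_r=M^{-2r}/N_{j-1}$. For some $0\le r<M^2$, the set $\{\theta_{r+1}<|\theta|\le\theta_r\}$ has mass at most $B^2/M^2$. Define $\ell=M^{2r+1}N_{j-1}$. This lies in the stated range by (4), and

$$\ell\theta_r=M,\qquad\ell\theta_{r+1}=1/M.$$

Let $V$ be the spectral projection of $v$ onto $\{|\theta|\le\theta_{r+1}\}$. It is real, since this set is symmetric. The multiplier of $A_\ell$ is within $1/M$ of 1 on this set. Its modulus is at most $\pi/M$ for $|\theta|>\theta_r$, and at most 1 everywhere. With $V^\pm=(A_\ell v)\circ S^{\pm\ell}$, it follows that

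$$\|A_\ell v-V\|_2\le\frac{4B}M,\qquad\|V\circ S-V\|_2\le\frac B{M\ell},\qquad\|V^\pm-V\|_2\le\frac{5B}M.\tag{7}$$

Here $V^-$ depends only on $(Z_i)_{i\le0}$, and $V^+$ only on $(Z_i)_{i>\ell}$.

Partition $\mathbb R^D$ by a grid of cubes of diameter $4^{-j}$, and let $Q(z)$ be the cube containing $z$. If the grid is translated uniformly at random, then $Q(z)\ne Q(z')$ with probability at most $4^jD|z-z'|$. By (7), some fixed translation satisfies

$$\sum_\pm P\big(Q(V^\pm)\ne Q(V)\big)+\ell\,P\big(Q(V\circ S)\ne Q(V)\big)\le\frac{11\cdot4^jDB}M\le\gamma_j.\tag{8}$$

Choose a cube that $V$ hits with maximal probability, and let $G_j$ be the event that it does so. Let $c_j$ be the projection of the centre of this cube onto the ball of radius $B$. Since $|A_\ell v|\le B$, (7) gives (6) with $G_j$ in place of $H_j$.

Now put $H_j=\bigcap_{j'\ge j}G_{j'}$, so that (6) holds. The $\ell_j$ increase and $\sum_{j'\ge j}\gamma_{j'}\le2\gamma_j$. Hence (5) follows from (8).

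It remains to prove that $P(H_J)\to1$. Let $C$ be any event determined by $(Q_j(V_j))_{j\ge J}$, and define $C^\pm$ in the same way from $(Q_j(V_j^\pm))_{j\ge J}$. By (8), $\sum_\pm P(C\triangle C^\pm)\le2\gamma_J$. The event $C^-$ depends on times up to 0, and $C^+$ on times after $\ell_J$. Therefore

$$P(C)-P(C)^2\le\alpha_Z(\ell_J)+4\gamma_J=:\tau_J,$$

and so

$$P(C)\le2\tau_J\quad\text{or}\quad P(C)\ge1-2\tau_J.\tag{9}$$

Take $J$ so large that $\tau_J<1/6$, and call such an event *small* if its probability is at most $2\tau_J$. A union of two small events has probability at most $4\tau_J<1-2\tau_J$, so it is small by (9). Hence every countable union of small events is small.

For fixed $j\ge J$, the events that $V_j$ lies in a given cube cover the whole space, so they cannot all be small. Thus $G_j$ is not small, and $G_j^c$ is small by (9). It follows that $H_J^c=\bigcup_{j\ge J}G_j^c$ is small. Since $\tau_J\to0$, the proof is complete. □

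We now define the estimator. Let $\varphi$ be the tensor product Meyer scaling function, and put

$$\varphi_{j,k}(x)=2^{jd/2}\varphi(2^jx-k),\qquad\mathcal K_j=\mathbb Z^d\cap[-4^j,4^j]^d,\qquad D_j=2\,\#\mathcal K_j.$$

By Lemma 2, choose bounded real functions $\psi_{j,k}$ with

$$\sup_x|E\psi_{j,k}(x+\delta_0)-\varphi_{j,k}(x)|\le4^{-j}2^{-jd/2}D_j^{-1/2}.\tag{10}$$

Define two vectors, indexed by $(s,k)\in\{0,1\}\times\mathcal K_j$, by

$$u_j=\big(2^{jd/2}Y_0^s\varphi_{j,k}(X_0)\big),\qquad v_j=\big(2^{jd/2}Y_0^s\psi_{j,k}(W_0)\big).$$

Choose nondecreasing bounds $B_j\ge1$ for $|u_j|$ and $|v_j|$, using only the supremum norms of $\varphi_{j,k}$ and $\psi_{j,k}$.

Given a positive sequence $b(k)\to0$, let $\bar b(n)=\sup_{\ell\ge n}\ell^{-1}\big(1+\sum_{k\le\ell}b(k)\big)$, so that $\bar b(n)\to0$. Take any integers $N_j$ satisfying (4) and

$$D_jB_j^2\,\bar b(N_{j-1})\le16^{-j}\qquad(j\ge1).\tag{11}$$

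For $N_j\le n<N_{j+1}$, set

$$\hat p_{n,s}(x)=\sum_{k\in\mathcal K_j}\Big[\frac1n\sum_{i=1}^nY_i^s\psi_{j,k}(W_i)\Big]\varphi_{j,k}(x),\qquad\hat m_n(x)=\frac{\hat p_{n,1}(x)}{\hat p_{n,0}(x)},\tag{12}$$

with $\hat m_n(x)=0$ if the denominator vanishes. This construction uses only $f_\delta$ and $b$.

**Theorem 1** *Assume (3). For every model (1) satisfying (2) and $\alpha_\delta(k)=O(b(k))$, and for almost every $x$,*

$$\hat p_{n,0}(x)\to f_X(x)\quad\text{and}\quad\hat p_{n,1}(x)\to m(x)f_X(x)\qquad\text{a.s.}$$

*In particular, $\hat m_n$ is strongly consistent.*

*Proof* Apply Lemma 4 to the vectors $v_j$. Whenever $n$ tends to infinity below, $j$ denotes the index with $N_j\le n<N_{j+1}$.

First we pass from observed to latent variables. Condition on the whole sequence $\{(X_i,Y_i)\}$. By (2), this does not change the law of $\{\delta_i\}$. By (10), the conditional mean of $v_j\circ S^i$ is within $4^{-j}$ of $u_j\circ S^i$. For each coordinate, the conditional covariance at lag $k\ge1$ is at most $4B_j^2\alpha_\delta(k)$ in absolute value, by the covariance inequality for bounded variables (Doukhan 1994). Hence (11) gives

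$$E|A_{\ell_j}(v_j-u_j)|\lesssim4^{-j}+\big(D_jB_j^2\,\bar b(N_{j-1})\big)^{1/2}\lesssim4^{-j}.\tag{13}$$

Put $F_j=1_{H_j}(u_j-c_j)$. Outside the event in (5), we have $A_{\ell_j}F_j=1_{H_j}(A_{\ell_j}u_j-c_j)$. Since $|F_j|\le2B_j$, it follows from (5), (6) and (13) that

$$|EF_j|\le E|A_{\ell_j}F_j|\lesssim4^{-j}.\tag{14}$$

The vector $R_j=v_j-u_j+F_j$ satisfies $|R_j|\le4B_j$ and $E|A_{\ell_j}R_j|\lesssim4^{-j}$. Lemma 3 with $t=2^{-j}$ and the Borel–Cantelli lemma show that $\sup_{n\ge N_j}|A_nR_j|\to0$ a.s. Moreover,

$$v_j=R_j+c_j1_{H_j}+u_j1_{H_j^c},$$

and (14) gives $c_j=E(u_j1_{H_j})/P(H_j)+O(4^{-j})$. Consequently, almost surely,

$$A_nv_j=\frac{A_n1_{H_j}}{P(H_j)}\,E(u_j1_{H_j})+A_n(u_j1_{H_j^c})+o(1).\tag{15}$$

The fraction tends to 1 a.s. Indeed, let $\mathcal I$ be the invariant $\sigma$-field. For $j\ge J$ we have $A_n1_{H_j}\ge A_n1_{H_J}\to P(H_J\mid\mathcal I)$, and this limit increases to 1 with $J$.

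Let $K_j(x,x')=\sum_{k\in\mathcal K_j}\varphi_{j,k}(x)\varphi_{j,k}(x')$. Multiply coordinate $(s,k)$ of (15) by $\varphi(2^jx-k)$ and sum over $k$. Since $\sum_k|\varphi(\cdot-k)|$ is bounded, we obtain

$$\hat p_{n,s}(x)=(1+o(1))\,E\big[1_{H_j}Y_0^sK_j(x,X_0)\big]+A_n\big[1_{H_j^c}Y_0^sK_j(x,X_0)\big]+o(1).\tag{16}$$

The noise no longer appears on the right, and the rapid decay of $\varphi$ gives

$$|K_j(x,x')|\lesssim\Phi_j(x-x'),\qquad\Phi_j(x):=2^{jd}(1+2^j|x|)^{-d-1}.$$

Consider the expectation in (16). Meyer projections of an integrable function converge to it almost everywhere (Kelly et al. 1994). For fixed $x$, the terms with $k\notin\mathcal K_j$ contribute at most a constant times $2^{jd}\sum_{k\notin\mathcal K_j}|\varphi(2^jx-k)|$, which tends to 0. Thus, for almost every $x$, $E[Y_0^sK_j(x,X_0)]$ tends to $f_X(x)$ if $s=0$ and to $m(x)f_X(x)$ if $s=1$.

Let $r_J$ be the density of the measure $P(\{X_0\in\cdot\}\cap H_J^c)$. These densities decrease and their integrals tend to 0, so $r_J\to0$ almost everywhere. At every Lebesgue point of $r_J$,

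$$\limsup_jE\big[1_{H_j^c}\Phi_j(x-X_0)\big]\le\lim_j\,(\Phi_j*r_J)(x)=\|\Phi_0\|_1\,r_J(x).$$

Letting $J\to\infty$ shows that the first term of (16) has the asserted limit for almost every $x$.

Finally, consider the empirical term of (16). By (5), the Borel–Cantelli lemma and $P(\bigcup_jH_j)=1$, almost every path $\omega$ has the following property for all large $j$:

$$S^i\omega\in H_{j+2}\qquad\text{for all }0\le i\le\ell_{j+2}.$$

Since $n<N_{j+1}\le\ell_{j+2}$, we may therefore replace $H_j^c$ in that term by $\Delta_j=H_{j+2}\setminus H_j$. Each path lies in at most two of the sets $\Delta_j$. By the maximal ergodic inequality, for every $t>0$,

$$\int\sum_jP\Big(\sup_nA_n\big[1_{\Delta_j}\Phi_j(x-X_0)\big]>t\Big)dx\le\frac{\|\Phi_0\|_1}t\sum_jP(\Delta_j)\le\frac{2\|\Phi_0\|_1}t.$$

For almost every $x$, the sum under the integral is thus finite for all rational $t>0$. By the Borel–Cantelli lemma, the empirical term tends to 0 a.s. □

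**Remark 1** If $f_\delta^{ft}$ has no zeros, one may take

$$\psi_{j,k}(w)=(2\pi)^{-d}\int e^{\mathrm it\cdot w}\,\overline{\varphi_{j,k}^{ft}(t)}\big/f_\delta^{ft}(t)\,dt.$$

Then (12) is the practical estimator of Guo and Liu (2019), with a slower resolution level and a different truncation. Theorem 1 also covers their Fourier-oscillating noises, with no support or moment condition on $f_X$. The level $j$ grows very slowly, and we make no claim about finite samples.

**Remark 2** The choice of $\ell$ in Lemma 4 is the familiar pigeonhole argument for metastability of ergodic averages; see Avigad et al. (2010) for results of this type. The constant $c_j$ need not be close to $Ev_j$. What rescues the estimator is (14), which identifies $c_j$ with the coefficient vector of the *latent* law conditioned on an event of large probability. The rate for the errors is used only in (13).

## 3 Necessity of an error rate

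We call $f_\delta$ *splittable* if it is the density of an a.s. convergent sum $\xi_0+\xi_1+\cdots$ of independent random vectors with the following properties. For every $j\ge1$, the head $\sum_{i<j}\xi_i$ has a density $g_j$, the tail $\sum_{i\ge j}\xi_i$ has a density $\kappa_j$, and

$$g_{j'}\ge(1-2^{-j})g_j\qquad(j'>j).\tag{17}$$

**Lemma 5** *Normal densities are splittable. So are positive densities with uniformly continuous logarithm, such as products of Laplace, logistic or Student densities. Convolution with any probability measure preserves splittability.*

*Proof* For the last statement, add the extra variable to $\xi_0$. For $N(0,\Sigma)$, use normal increments whose $j$th head has covariance $s_j\Sigma$, where $s_j=(1-2^{-j})^{2/d}$. Then $g_{j'}/g_j\ge(s_j/s_{j'})^{d/2}\ge1-2^{-j}$.

Now let $\log g$ be uniformly continuous, and choose $C$ with $g(x+h)\le Cg(x)$ for $|h|\le1$. Let $\nu_i$ be the uniform law on a centred ball of radius at most $2^{-i}$, so small that $|g*\nu_i-g|\le6^{-i}g/(4C)$. The probability measure

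$$\lambda_i=\sum_{r\ge0}2^{-r-1}\nu_i^{*r}$$

has convolution inverse $\rho_i=2\nu_i^{*0}-\nu_i$.

Put $g_{j,k}=\rho_j*\cdots*\rho_k*g$ and $g_{j,j-1}=g$. The measure $\rho_j*\cdots*\rho_{k-1}$ is supported in the unit ball and has total variation at most $3^k$. Hence

$$|g_{j,k}-g_{j,k-1}|=|\rho_j*\cdots*\rho_{k-1}*(g-\nu_k*g)|\le2^{-k-2}g.$$

So $g_j=\lim_kg_{j,k}$ is a density with $|g_j-g|\le2^{-j-1}g$, which implies (17). Also $g_j*\lambda_j=g_{j+1}$.

Take $\xi_0\sim g_1$ and $\xi_i\sim\lambda_i$. Since $E|\xi_i|\le2^{-i}$ for $i\ge1$, the series converges a.s., and its sum has density $g$. Almost surely every tail contains at least one of the uniform summands, so every tail has a density. □

The next lemma constructs a strong mixing sequence that appears to have a different marginal law at each of a sequence of sample sizes.

**Lemma 6** *Let $P_1,P_2,\dots$ be probability measures on a Euclidean space, with $P_{j'}\ge(1-2^{-j})P_j$ for $j'>j$. Let $P_\infty$ be their limit in total variation, and let $n_1<n_2<\cdots$ be positive integers. For each nonempty $J\subset\{1,2,\dots\}$ there is a stationary sequence $\zeta^J$ with the following properties.*

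*(a) If $J$ is finite with maximum $j$, then $\zeta^J$ is finitely dependent and has marginal $P_j$. Its law does not depend on $n_j,n_{j+1},\dots$.*

*(b) If $J$ is infinite, then $\zeta^J$ has marginal $P_\infty$, and*

$$\alpha_{\zeta^J}(k)\le2\sum_{j\in J,\ n_j>k}2^{-j}.\tag{18}$$

*For $j\in J$, the laws of the first $n_j$ terms of $\zeta^J$ and of $\zeta^{J\cap[1,j]}$ differ by at most $2^{2-j}$ in total variation.*

*Proof* Start from an i.i.d. sequence with law $P_{\min J}$. For consecutive elements $j<j'$ of $J$, write $P_{j'}=(1-2^{-j})P_j+2^{-j}Q$, where $Q$ is a probability measure. Then carry out the following *step $j$*, using fresh randomness.

Mark each integer independently with probability $\pi_j$, where $(1-\pi_j)^{n_j}=1-2^{-j}$. On the union of the intervals $[t,t+n_j)$ with $t$ marked, overwrite the sequence by i.i.d. draws from $Q$.

Each term is overwritten with probability $2^{-j}$, so the marginal changes from $P_j$ to $P_{j'}$. This proves (a). If $J$ is infinite, each term is a.s. overwritten only finitely often. The limiting sequence is stationary with marginal $P_\infty$.

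For $i\ge j$, step $i$ affects the times $1,\dots,n_j$ only if one of at most $2n_i$ given integers is marked. This has probability at most $2^{1-i}$. Summing over $i\ge j$ gives the total variation bound.

To prove (18), erase all marks at times $t\le0$. The resulting terms at times $\ge k$ are independent of the original terms at times $\le0$. They differ from the original ones only if some step $j$ with $n_j>k$ has a mark in $(-n_j,0]$. The probability of this is at most the sum in (18), and the bound follows. □

Let $\mathcal A$ be any nonempty family of positive nonincreasing sequences tending to 0. It represents what is known about the serial dependence of the errors. Let $\mathcal M(\mathcal A)$ be the class of models (1) satisfying (2) and $\alpha_\delta(k)=O(a(k))$ for some $a\in\mathcal A$.

**Theorem 2** *Let $f_\delta$ be splittable and satisfy (3). The following statements are equivalent.*

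*(i) There is one positive sequence $b(k)\to0$ such that $a(k)=O(b(k))$ for every $a\in\mathcal A$.*

*(ii) Some estimator is strongly consistent for every model in $\mathcal M(\mathcal A)$.*

*(iii) Some estimator is weakly consistent for every model in $\mathcal M(\mathcal A)$ whose pairs $(X_i,Y_i)$ are i.i.d.*

*Proof* Theorem 1 shows that (i) implies (ii), and (ii) implies (iii). Assume that $\hat m_n$ is as in (iii).

We use the following approximation. Let $f'$ and $\kappa$ be densities, and let $|p|\le f'$. Then $\|(m'f'-p)*\kappa\|_1$ can be made arbitrarily small by a function $m'$ with values $\pm1$. To see this, partition $\mathbb R^d$ into cubes of diameter $\eta$, and choose $m'$ so that $m'f'-p$ has integral 0 on each cube. The norm is then at most $2\sup_{|h|\le\eta}\|\kappa(\cdot-h)-\kappa\|_1$.

Let $\lambda_j$ be the law of $\xi_j$, so that $\kappa_j=\lambda_j*\kappa_{j+1}$. Fix a density $f_1$ and put $f_{j+1}=f_j*\lambda_j$. Then $f=f_j*\kappa_j$ does not depend on $j$, and

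$$\|f-f_j\|_1\le\|f_1*\kappa_j-f_1\|_1\to0.\tag{19}$$

We apply Lemma 6 with $P_j$ having density $g_j$, so that $P_\infty$ has density $f_\delta$. We choose functions $m_j$ and integers $n_j$ alternately, starting from $n_0=1$ and $p_1=0$.

Given $n_{j-1}$ and $p_j$ with $|p_j|\le f_j$, choose $m_j$ with values $\pm1$ such that

$$\|(m_jf_j-p_j)*\kappa_j\|_1\le2^{-j-1}/n_{j-1}.\tag{20}$$

Set $p_{j+1}=(m_jf_j)*\lambda_j$, so that $|p_{j+1}|\le f_{j+1}$. For each $J$ with maximum $j$, define an *auxiliary model* by

$$X_i\overset{\text{i.i.d.}}\sim f_j,\qquad Y_i=m_j(X_i),\qquad\delta_i=\zeta_i^J+U_i,\qquad U_i\overset{\text{i.i.d.}}\sim\kappa_j,\tag{21}$$

where the sequences $X$, $\zeta^J$ and $U$ are independent. Its errors are finitely dependent and have density $g_j*\kappa_j=f_\delta$. Hence $\hat m_n$ is weakly consistent for it. There are finitely many such $J$, and none of these models depends on $n_j$. We can therefore choose $n_j>n_{j-1}$ so that, under each of them,

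$$P\big(L_{f_j}(\hat m_{n_j},m_j)>2^{-j}\big)\le2^{-j}.\tag{22}$$

Put $q_j=(m_jf_j)*\kappa_j$ and $q_0=0$. Then $p_j*\kappa_j=q_{j-1}$. By (20), $q_j$ converges in $L^1$ to a function $q$ with

$$|q|\le f,\qquad\|q\|_1\le\tfrac12,\qquad\|q-q_j\|_1\le2^{-j-1}/n_j.\tag{23}$$

Define $b(k)=2^{-j}$ for $n_j\le k<n_{j+1}$. We claim that each $a\in\mathcal A$ satisfies $a(k)\le b(k)$ for all large $k$, which gives (i). Suppose that some $a$ does not. As $a$ is nonincreasing, the set $J=\{j\ge1:a(n_j)>2^{-j}\}$ is then infinite.

Consider the model in which $(X_i,Y_i)$ are i.i.d. with density $(f(x)+yq(x))/2$, $y=\pm1$, and $\delta=\zeta^J$ is independent of them. Its regression function is $m=q/f$. If $j$ is the least element of $J$ with $n_j>k$, then (18) gives

$$\alpha_\delta(k)\le4\cdot2^{-j}\le4a(n_j)\le4a(k).$$

By Lemma 1, this model belongs to $\mathcal M(\mathcal A)$.

For $j\in J$, compare it with the auxiliary model (21) for $J\cap[1,j]$. There

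$$W_i=(X_i+U_i)+\zeta_i^{J\cap[1,j]},$$

and the pairs $(X_i+U_i,Y_i)$ are i.i.d. with density $(f(x)+yq_j(x))/2$. By (23) and Lemma 6(b), the two laws of $(Z_1,\dots,Z_{n_j})$ differ by at most $5\cdot2^{-j}$ in total variation.

Thus (19) and (22) show that, under the new model, $L_f(\hat m_{n_j},m_j)\to0$ in probability along $J$. On the other hand, $|m_j|=1$, so

$$L_f(m_j,m)\ge\int(1-|m|)f=1-\|q\|_1\ge\tfrac12.$$

By the triangle inequality, this contradicts weak consistency. □

**Remark 3** Condition (i) holds for the family of all polynomial and logarithmic rates. It fails for the family of all sequences decreasing to 0. Hence, for an i.i.d. latent sample and an independent strong mixing error sequence with standard normal marginal, no estimator is always weakly consistent. By Theorem 1, the same unspecified dependence is harmless when it belongs to the latent sample and the errors are i.i.d.

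**Remark 4** Defeating an estimator along a sequence of sample sizes is the strategy of Adams and Nobel (1998), Nobel (1999) and Morvai et al. (1999); the last paper also uses rapidly oscillating binary regression functions. Moving a normal component between covariate and error is a classical source of non-identifiability (Reiersøl 1950). Here the error density is known exactly, but rare long excursions of the errors hide the transfer. The conclusion resembles the theorem of Bakushinskii (1984) that an ill-posed equation cannot be regularized without information on the noise level.

## 4 Sharpness of the assumptions

Guo and Liu (2019) assume independence of the errors and the covariate only at equal times, and they obtain convergence at every Lebesgue point. Theorem 1 assumes (2) and allows an unspecified null set. Once the mixing rate is removed, both changes are forced.

**Theorem 3** *Let $f_\delta$ be any density.*

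*(a) Consider the models (1) with $Y_i=m(X_i)+\varepsilon_i$ and $E\varepsilon_i=0$, in which $\{(X_i,\varepsilon_i,\delta_i)\}$ is strong mixing and $X_i,\varepsilon_i,\delta_i$ are independent for each $i$. No estimator is weakly consistent for all of them.*

*(b) Fix $x_0\in\mathbb R^d$. Consider the models (1) satisfying (2), with i.i.d. errors $\delta_i$, in which $m$ and $f_X$ are constant near $x_0$ and $f_X(x_0)>0$. No estimator satisfies $\hat m_n(x_0)\to m(x_0)$ in probability for all of them.*

*Proof* (a) Write $g=f_\delta$. Choose a function $\Gamma\ge1$ with $\Gamma(u)\to\infty$ as $|u|\to\infty$ and $C=\int\Gamma g<\infty$. Let $G=\Gamma g/C$, let $f_0$ be the density proportional to $e^{-|x|}$, and put

$$f=\sum_{r\ge0}2^{-r-1}f_0*G^{*r}.$$

With $c=\int e^{-|u|}g(u)\,du>0$, this density satisfies

$$f*G\le2f,\qquad f(x+h)\le e^{|h|}f(x),\qquad f*g\ge cf.$$

For $t>0$, let $h=(t,0,\dots,0)$ and $m^{(t)}(x)=(-1)^{\lfloor x_1/t\rfloor}$, so that $m^{(t)}(x-h)=-m^{(t)}(x)$. Let $g_R=g1_{\{|u|\le R\}}$. Then

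$$|(m^{(t)}f)*(g-g_R)|\le\frac{2Cf}{\inf_{|u|>R}\Gamma(u)}.$$

For the remaining part, add the convolution integral to the one obtained from it by the substitution $u\mapsto u+h$. This gives

$$\begin{aligned}2|(m^{(t)}f)*g_R(w)|&\le\int|g_R(u)f(w-u)-g_R(u+h)f(w-u-h)|\,du\\&\le e^{R+t}\big(\|g_R(\cdot+h)-g_R\|_1+e^t-1\big)f(w).\end{aligned}$$

Taking first $R$ large and then $t$ small, we obtain functions $m_j$ with values $\pm1$ such that

$$|(m_jf)*g|\le2^{-j-1}\,f*g.\tag{24}$$

Let $P_j$ be the law of $(W_0,Y_0)$ when $f_X=f$, $m=m_j$ and $\varepsilon_0=0$. Its density is $\big(f*g+y\,(m_jf)*g\big)/2$, $y=\pm1$. By (24), the $P_j$ satisfy the hypothesis of Lemma 6. Their limit $P_\infty$ is the law of $(W_0,Y_0)$ when $f_X=f$, $m=0$ and $\varepsilon_0$ is a fair sign.

Use $\zeta^{\{1,\dots,j\}}$ or $\zeta^{\{1,2,\dots\}}$ as the observed sequence. Generate $(X_i,\varepsilon_i,\delta_i)$, independently over $i$, from its conditional law given $(W_i,Y_i)$ in the corresponding one-observation model. By Lemma 1, the resulting models are all of the kind described in (a).

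If an estimator were weakly consistent for them, we could choose $n_j$ recursively so that $P(L_f(\hat m_{n_j},m_j)>2^{-j})\le2^{-j}$ under $\zeta^{\{1,\dots,j\}}$. By Lemma 6(b), $L_f(\hat m_{n_j},m_j)\to0$ in probability under $\zeta^{\{1,2,\dots\}}$. But there $m=0$ and $L_f(m_j,0)=1$, a contradiction.

(b) Let $P_\infty$ be the law of $(X_0,Y_0)$, where $X_0$ is uniform on a cube centred at $x_0$ and $Y_0$ is an independent fair sign. Choose $r_j\downarrow0$ so that

$$C_j=\{(x,y):|x-x_0|\le r_j,\ y=-1\}$$

has probability at most $2^{-j}$. The laws $P_j=P_\infty(\cdot\mid C_j^c)$ satisfy the hypothesis of Lemma 6. Near $x_0$, the regression function is 1 under $P_j$ and 0 under $P_\infty$, and each design density is a positive constant.

Use the sequences of Lemma 6 as latent samples, and add independent i.i.d. errors. By Lemma 1, (2) holds. Given an estimator consistent at $x_0$, choose $n_j$ recursively so that $P(\hat m_{n_j}(x_0)>1/2)\ge1-2^{-j}$ when the latent sample is $\zeta^{\{1,\dots,j\}}$. By Lemma 6(b), this probability also tends to 1 when the latent sample is $\zeta^{\{1,2,\dots\}}$, although $m(x_0)=0$ there. □

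**Remark 5** Theorem 3(a) shows that the geometric rate in Theorem 1(a) of Guo and Liu (2019) cannot be replaced by strong mixing alone, for their estimator or any other. Our design density has unbounded support, so we make no such claim for their Theorem 1(b).

Theorem 1 holds for every noise satisfying (3), and Theorem 3 holds for every noise density. The necessity part of Theorem 2 is proved only for splittable noises, and we leave open whether it extends to the rest, for example to uniform errors.
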